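\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large Sharp small noise limits of adaptive RKHS regularization\\[1mm]
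from finitely many observations}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The small noise theorem of Lu and Ou compares the adaptive RKHS regularizer with the $L^2$ regularizer for Fredholm equations of the first kind. It assumes an operator of infinite rank, which no finite set of observations provides. We determine how many point observations the sharp rates and their constants require, for kernels that are only continuous. For eigenvalues of order $i^{-\theta}$ and noise level $\sigma$, a mesh with $m$ nodes can reproduce the continuum error if and only if $m\sigma^{1/\theta}\to\infty$. For eigenvalues of order $e^{-\theta i}$, the number of nodes needed in the worst case over kernels is asymptotically $\kappa\,\theta^{-2}\log(1/\sigma)\log\log(1/\sigma)$, where $\kappa=4/3$ for the RKHS regularizer and $\kappa=2$ for the $L^2$ regularizer. We also give a quadrature correction that removes the iterated logarithm. It matches the continuum error up to a factor $1+O(\sqrt{D/m})$, where $D$ is the effective dimension, with no assumption on the spectrum, the true solution or the noise level.
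\end{abstract}

\section{Introduction}

Let $\cS\subset\R$ be a compact set with a finite measure $\nu$, and let $K$ be a continuous kernel on $[0,1]\times\cS$. We study the recovery of a function $\phi:\cS\to\R$ from the $m$ noisy values
\begin{equation}\label{eq:model}
y_j=L_K\phi(t_j)+\sigma w_j^{-1/2}\xi_j,\quad 1\le j\le m,\qquad
L_K\phi(t):=\int_\cS K(t,s)\phi(s)\,\nu(ds).
\end{equation}
The $\xi_j$ are independent standard Gaussian variables, and the weights $w_j>0$ sum to one. We call $\mu=\sum_jw_j\delta_{t_j}$ a \emph{mesh} with $m$ nodes. The weight $w_j$ is the share of the measuring time spent at $t_j$, so all meshes have the same total budget. A \emph{Riemann mesh} of width $h$ has $0=t_0<t_1<\dots<t_m=1$ and $w_j=t_j-t_{j-1}\le h$. Its noise terms are the cell averages of a white noise of strength $\sigma$.

Since $L_K$ is compact, a least squares fit must be regularized, and the outcome depends on the norm in the penalty. Building on \cite{LLA22}, Lu and Ou \cite{LuOu} proposed the norm of a reproducing kernel Hilbert space (RKHS) determined by the kernel and the mesh. Their main result \cite[Theorem 3.1]{LuOu} compares it with the $L^2$ norm through the leading term of the mean-square error (MSE) as $\sigma\to0$. It assumes that the normal operator has eigenvalues $\lambda_i=e^{-\theta i}$ or $\lambda_i=i^{-\theta}$ for all $i\ge1$. Lang and Lu \cite{LangLu} extended the rates to fractional norms and to other degrees of smoothness, and Wang, Lu and Yu \cite{WLY} related such rates to the roughness of the input data.

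These convergence rates describe an output observed on a continuum. On a mesh the normal operator has rank at most $m$, so the spectral assumptions fail. Convergence under mesh refinement is posed as an open problem in \cite[Section 5]{LuOu}. In this paper we prove the sharp limits for the finite data \eqref{eq:model}, and we find how many nodes are needed for them.

Regularization with discrete data has a long history. For a fixed penalty norm, convergence rates and sufficient conditions for replacing the discrete problem by a continuous one appear in \cite{Wahba,Cox,Lukas,NychkaCox}. Error bounds of optimal order under discretization are proved in \cite{MP,GJ}, and error asymptotics of spectral filters in regression with random design and power spectra in \cite{LGSL}. We know of no earlier result that identifies the number of nodes necessary and sufficient for the sharp constants, or that separates two regularization norms by this number.

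\subsection{Main contributions}
\begin{itemize}
\item \emph{Sharp limits on finite meshes, with exact thresholds} (Theorems \ref{thm:main} and \ref{thm:riemann}). For power spectra, the condition $m\sigma^{1/\theta}\to\infty$ is necessary and sufficient for every kernel. For exponential spectra, we find the worst-case threshold together with its leading constant. The RKHS regularizer needs two thirds of the nodes that the $L^2$ regularizer needs. Along the way we correct the continuum constants of \cite{LuOu}; see Remark \ref{rem:correct}.
\item \emph{A discretization that is sharp for every problem} (Theorem \ref{thm:corrected}). After a quadrature correction, the MSE on a suitable mesh is within a factor $1+O(\sqrt{D/m})$ of the continuum MSE, for all true solutions and noise levels at once. Hence the rates of \cite{LangLu}, for all fractional norms, hold for finite data with unchanged constants.
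\end{itemize}

Section \ref{sec:setting} defines the estimators and computes their continuum limits. Section \ref{sec:conv} states and proves the thresholds, and Section \ref{sec:alg} treats the corrected estimator. Section \ref{sec:limits} describes the scope of the results, and Section \ref{sec:conclusion} lists open questions.

\section{The adaptive RKHS on a mesh and in the continuum}\label{sec:setting}

\subsection{The regularized estimators}
Throughout, a \emph{kernel} is a continuous $K$ such that $K(\cdot,s)\not\equiv0$ for each $s\in\cS$. The exploration measure $\rho$ of \cite{LuOu} is the probability measure whose $\nu$-density $\varrho(s)$ is proportional to $\int_0^1|K(t,s)|\,dt$. We compute it from the known kernel, so errors on all meshes are measured in the same space $L^2_\rho$. Its norm and inner product are written $\|\cdot\|$ and $\ip{\cdot,\cdot}$.

The map $t\mapsto k_t:=K(t,\cdot)/\varrho$ is continuous into $L^2_\rho$, and $L_K\phi(t)=\ip{k_t,\phi}$. The normal operators of the continuum and of a mesh are
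\[
\cL=\int_0^1k_t\otimes k_t\,dt,\qquad \cL_\mu=\int k_t\otimes k_t\,\mu(dt).
\]
Both are positive and of trace class. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\cL$, with orthonormal eigenfunctions $\psi_i$. Let $P_n$ project onto the span of $\psi_1,\dots,\psi_n$, and put $P_n^\perp=I-P_n$. The data enter through
\[
\phi^y:=\sum_jw_jy_jk_{t_j}=\cL_\mu\phi+\phi^\sigma,
\]
where $\phi^\sigma$ is centered Gaussian with covariance $\sigma^2\cL_\mu$. Thus the scaling of the noise in \eqref{eq:model} gives the decomposition on which the analysis in \cite{LuOu} rests.

We minimize $\sum_jw_j(y_j-L_K\phi(t_j))^2+\alpha^{q+1}\|\phi\|_q^2$. For $q=0$ the penalty norm is that of $L^2_\rho$. For $q=1$ it is that of the adaptive RKHS $\cL_\mu^{1/2}(L^2_\rho)$. The normal equations give the minimizer $g_\alpha(\cL_\mu)\phi^y$, where
\[
g_\alpha(x)=\frac{x^q}{x^{q+1}+\alpha^{q+1}},\qquad
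r_\alpha(x)=1-xg_\alpha(x)=\frac{1}{1+(x/\alpha)^{q+1}}.
\]
The hyper-parameter of \cite{LuOu} is $\lambda=\alpha^{q+1}$. Note that $g_\alpha\le1/\alpha$ and $(x+\alpha)g_\alpha(x)\le2$. The MSE and its oracle value are
\begin{equation}\label{eq:mse}
e_\mu(\alpha;\phi)=\|r_\alpha(\cL_\mu)\phi\|^2+\sigma^2V_\mu(\alpha),\qquad
e^*_\mu(\phi)=\inf_{\alpha>0}e_\mu(\alpha;\phi),
\end{equation}
where $V_\mu(\alpha)=\tr\big(g_\alpha(\cL_\mu)^2\cL_\mu\big)$. The bias term is nondecreasing in $\alpha$, and the variance term is nonincreasing. Without the subscript $\mu$, the symbols $e$, $e^*$, $V$ denote the same quantities for $\cL$. These are the errors studied in \cite{LuOu,LangLu}.

\subsection{The continuum limits}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. To the two types of spectrum we attach a number $N$ of resolved modes and a rate $R$:
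\[
\begin{array}{llll}
\text{exponential:}&\lambda_i\asymp e^{-\theta i},\ \theta>0,\quad& N(\sigma)=\theta^{-1}\log(1/\sigma),\quad& R(\sigma)=\sigma;\\[1mm]
\text{power:}&\lambda_i\asymp i^{-\theta},\ \theta>1,& N(\sigma)=\sigma^{-1/\theta},& R(\sigma)=\sigma^{1-1/\theta}.
\end{array}
\]
An omitted argument is always $\sigma$. The effective dimension is $\cN(\alpha)=\sum_i\lambda_i/(\lambda_i+\alpha)$. Splitting the sums at $\lambda_i=\alpha$ gives, for small $\alpha$,
\begin{equation}\label{eq:orders}
\cN(\alpha)\asymp N(\alpha),\qquad
\alpha^2V(\alpha)\asymp\sum_ir_\alpha(\lambda_i)^2\lambda_i\asymp R(\alpha),\qquad
\sum_{i>n}\lambda_i\asymp R(\lambda_n).
\end{equation}
Up to a scalar factor, the true solutions in \cite[Theorem 3.1]{LuOu} form the set
\[
\cB=\Big\{\phi=\sum_ic_i\psi_i:\ c_i^2\le\lambda_i\text{ for all }i\Big\}.
\]

\begin{definition}
A family of meshes $\mu=\mu_\sigma$ is \emph{faithful} for a regularizer if, for every $\Lambda\ge1$,
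\[
\sup_{\phi\in\cB}\ \sup_{\sigma/\Lambda\le\alpha\le\Lambda\sigma}|e_\mu(\alpha;\phi)-e(\alpha;\phi)|=o(R)\qquad\text{as }\sigma\to0.
\]
\end{definition}
The choice $\phi=0$ shows that the variance and the bias then match separately. Hence $\cB$ can be replaced by any multiple of itself.

\begin{proposition}[Limits along faithful meshes]\label{prop:limits}
Every faithful family satisfies
\begin{equation}\label{eq:oracle}
\sup_{\phi\in\cB}|e^*_\mu(\phi)-e^*(\phi)|=o(R).
\end{equation}
Moreover, uniformly over the true solutions with $c_i^2=\lambda_i$,
\begin{equation}\label{eq:limits}
e^*_\mu(\phi)=
\begin{cases}
\sigma\,\big(\Theta_q(\log\sigma)+o(1)\big)&\text{if }\lambda_i=e^{-\theta i},\\
\sigma^{1-1/\theta}\,\big(C_q+o(1)\big)&\text{if }\lambda_i=i^{-\theta}.
\end{cases}
\end{equation}
Here $\Theta_1<\Theta_0$ and $C_1<C_0$. With $\gamma=1/\theta$, they are given by
\begin{align*}
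\Theta_1(u)&=\sum_{i\in\mathbb Z}\frac1{2\cosh(u+\theta i)},&
\Theta_0(u)&=\min_{v\in\R}\sum_{i\in\mathbb Z}\frac{\cosh v}{1+\cosh(u+v+\theta i)},\\
C_1&=\frac{\pi\gamma}{2\cos(\pi\gamma/2)},&
C_0&=\frac{2\pi\gamma^2}{\sin(\pi\gamma)}(1-\gamma)^{-\frac{1-\gamma}2}(1+\gamma)^{-\frac{1+\gamma}2}.
\end{align*}
\end{proposition}

\begin{proof}
The following bounds hold in the continuum by \eqref{eq:orders} and monotonicity, and on the mesh by faithfulness. Their constants do not depend on $\Lambda$. The MSE at $\alpha=\sigma$ is at most $CR$. For $\alpha\le\sigma/\Lambda$ the variance is at least $(c\Lambda-o(1))R$. For $\alpha\ge\Lambda\sigma$ the MSE is at least the bias term at $\Lambda\sigma$, which is within $(C/\Lambda+o(1))R$ of the MSE at $\Lambda\sigma$. So for large $\Lambda$, restricting $\alpha$ to $[\sigma/\Lambda,\Lambda\sigma]$ changes either infimum by at most $(C/\Lambda+o(1))R$. This proves \eqref{eq:oracle}.

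If $c_i^2\asymp\lambda_i$, the continuum bias term at $\Lambda\sigma$ is of order $R(\Lambda\sigma)$. Therefore
\begin{equation}\label{eq:window}
e(\cdot\,;\phi)\text{ attains its minimum in }[\sigma/\Lambda,\Lambda\sigma]\text{ for some fixed }\Lambda.
\end{equation}
Now let $c_i^2=\lambda_i$. The $i$-th term of $e$ is $(1-f)^2\lambda_i+\sigma^2f^2/\lambda_i$, where $f=\lambda_ig_\alpha(\lambda_i)$. Its unique minimizer is the Wiener filter $f=\lambda_i^2/(\lambda_i^2+\sigma^2)$, which is the RKHS filter at $\alpha=\sigma$. With $x_i=\lambda_i/\sigma$ we obtain
\[
e^*(\phi)=\sigma\sum_{i\ge1}\frac{x_i}{1+x_i^2}\quad(q=1),\qquad
e(a\sigma;\phi)=\sigma\sum_{i\ge1}\frac{(1+a^2)x_i}{(x_i+a)^2}\quad(q=0).
\]
By \eqref{eq:window}, $a$ may be confined to a compact subset of $(0,\infty)$.

For $\lambda_i=e^{-\theta i}$, extending the sums to $i\in\mathbb Z$ adds $O(\sigma^2)$. Setting $a=e^v$ gives $\Theta_q$. For $\lambda_i=i^{-\theta}$, the summands $F(x_i)$ are bounded and unimodal, so
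$\sum_iF(x_i)=N\gamma\int_0^\infty F(x)x^{-1-\gamma}dx+O(1)$. The two integrals equal
\[
\frac{\pi}{2\cos(\pi\gamma/2)}\qquad\text{and}\qquad(1+a^2)a^{-1-\gamma}\frac{\pi\gamma}{\sin(\pi\gamma)}.
\]
The second is smallest at $a^2=(1+\gamma)/(1-\gamma)$, which gives $C_q$. Finally, an $L^2$ filter agrees with the Wiener filter at only one positive value of $x$. Hence the limiting sums and integrals are strictly ordered.
\end{proof}

\begin{remark}[The constants in \cite{LuOu}]\label{rem:correct}
The continuum limits above confirm the qualitative conclusion of {\rm\cite[Theorem 3.1]{LuOu}}, but they differ from the values stated there. In the exponential case the leading coefficient is periodic in $\log\sigma$, and $\Theta_1$ has mean $\pi/(2\theta)$, whereas the stated constant is $\pi/(4\theta)$. In the power case the stated rate $\sigma$ must be replaced by $\sigma^{1-1/\theta}$, with the constants $C_q$. This exponent already appears in {\rm\cite{LangLu}}.
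\end{remark}

\section{Convergence as the noise decays and the mesh refines}\label{sec:conv}

We now ask how small a faithful mesh can be. A mesh may depend on $K$ and $\sigma$, but not on the true solution or on the data. For exponential spectra we set
\[
m_*=\theta^{-1}N\log N\sim\theta^{-2}\log\tfrac1\sigma\,\log\log\tfrac1\sigma,\qquad
\kappa_q=1+\frac1{2q+1}.
\]
Thus $\kappa_0=2$ for the $L^2$ regularizer and $\kappa_1=4/3$ for the RKHS regularizer.

\begin{theorem}[Small noise limits from finitely many observations]\label{thm:main}
Let $q\in\{0,1\}$ and $0<\eta<1$.
\begin{itemize}
\item \textbf{Exponential spectrum.}
\begin{enumerate}
\item[(a)] Every kernel with $\lambda_i\asymp e^{-\theta i}$ has a faithful family with at most $(\kappa_q+\eta)m_*$ nodes. In particular, \eqref{eq:oracle} and \eqref{eq:limits} apply to these meshes.
\item[(b)] The constant $\kappa_q$ is sharp. There are a kernel with $\lambda_i=e^{-\theta i}$ and a sequence $\sigma\to0$ with the following property. For any meshes with at most $(\kappa_q-\eta)m_*$ nodes, there are true solutions $\phi_\sigma$ with $c_i^2=\lambda_i$ such that
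\[
\sigma^{-1}\inf_{\alpha\ge\sigma/\Lambda}e_\mu(\alpha;\phi_\sigma)\to\infty\qquad\text{for every }\Lambda\ge1.
\]
If the bound on the nodes is $(1-\eta)m_*$, the kernel can be chosen so that even the oracle loses the rate: $e^*_\mu(\phi_\sigma)/\sigma\to\infty$.
\end{enumerate}
\item \textbf{Power spectrum.} Let $K$ be any kernel with $\lambda_i\asymp i^{-\theta}$.
\begin{enumerate}
\item[(c)] If $m(\sigma)\sigma^{1/\theta}\to\infty$, some family with at most $m(\sigma)$ nodes is faithful for both regularizers. In particular, \eqref{eq:oracle} and \eqref{eq:limits} apply to these meshes.
\item[(d)] Conversely, if a family with $m(\sigma)$ nodes is faithful for either regularizer, or only satisfies \eqref{eq:oracle}, then $m(\sigma)\sigma^{1/\theta}\to\infty$.
\end{enumerate}
\end{itemize}
\end{theorem}

The meshes in Parts (a) and (c) are designed for the kernel. No design is needed when the decay of the spectrum comes from smoothness in $t$. We call a kernel with a power spectrum \emph{regular} if $L_K:L^2_\rho\to H^{\theta/2}(0,1)$ is bounded. We call a kernel with an exponential spectrum \emph{regular} if $L_K$ maps $L^2_\rho$ boundedly into the bounded holomorphic functions on a complex neighborhood of $[0,1]$.

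\begin{theorem}[Mesh refinement]\label{thm:riemann}
For a regular kernel, every family of Riemann meshes of width $h=h(\sigma)$ is faithful for both regularizers, provided that $h\sigma^{-1/\theta}\to0$ in the power case and $h\log^{5/2}(1/\sigma)\to0$ in the exponential case. For equispaced meshes in the power case, the condition is also necessary.
\end{theorem}

\begin{remark}[Origin of $\kappa_q$]
For an exponential spectrum, the continuum error is concentrated on the few modes with $\lambda_i\approx\sigma$. A mesh couples each mode to about $N$ well-resolved modes, and their contributions can add up. The coupling is harmful when $N\lambda_ir_\sigma(\lambda_i)^2\gg\sigma$, that is, when $\sigma/N\ll\lambda_i\ll\sigma N^{1/(2q+1)}$. This window contains about $\kappa_q\theta^{-1}\log N$ modes, and decoupling each of them costs about $N$ nodes. The steeper RKHS filter has the narrower window.
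\end{remark}

The proofs use four lemmas and two measures of the quality of a mesh:
\[
\eps_\mu(\alpha)=\big\|(\cL+\alpha)^{-1/2}(\cL_\mu-\cL)(\cL+\alpha)^{-1/2}\big\|,\qquad
\tau_\mu(n)=\tr(P_n^\perp\cL_\mu)=\int\|P_n^\perp k_t\|^2\mu(dt).
\]
The first is nonincreasing in $\alpha$. Relative perturbations of this kind are standard in learning theory \cite{CDV}. We will work with families for which there is an index $n=n(\sigma)$ such that
\begin{equation}\label{eq:H}
\lambda_n=o(\sigma),\qquad\eps_\mu(\lambda_n)\to0,\qquad\tau_\mu(n)=o(R).
\end{equation}

\begin{lemma}\label{lem:bias}
Let $q\in\{0,1\}$, and let $A,B$ be bounded positive operators with $\eps:=\|(B+\alpha)^{-1/2}(A-B)(B+\alpha)^{-1/2}\|\le1/2$. Then
\[
\|(r_\alpha(A)-r_\alpha(B))\phi\|\le3\eps\sqrt\alpha\,\|(B+\alpha)^{-1/2}\phi\|.
\]
\end{lemma}

\begin{proof}
We have $r_\alpha(x)=\operatorname{Re}\frac z{x+z}$, with $z=\alpha$ for $q=0$ and $z=\mathrm i\alpha$ for $q=1$. In both cases $|x+z|\ge(x+\alpha)/\sqrt2$ for $x\ge0$. By the resolvent identity, the left side is at most
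\[
\alpha\,\|(A+z)^{-1}(B+\alpha)^{1/2}\|\ \eps\ \|(B+\alpha)^{1/2}(B+z)^{-1}\phi\|.
\]
Since $B+\alpha\le2(A+\alpha)$, the first norm is at most $2/\sqrt\alpha$. The second is at most $\sqrt2\,\|(B+\alpha)^{-1/2}\phi\|$.
\end{proof}

\begin{lemma}\label{lem:var}
Assume \eqref{eq:H}. Then $\sigma^2|V_\mu(\alpha)-V(\alpha)|=o(R)$ uniformly for $\alpha\in[\sigma/\Lambda,\Lambda\sigma]$. If also $\eps_\mu(\lambda_n)^2\sigma N=o(R)$, which is automatic for power spectra, then the family is faithful for both regularizers.
\end{lemma}

\begin{proof}
Write $\eps=\eps_\mu(\lambda_n)$, and let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\cL_\mu$. The min-max principle gives $|\beta_i-\lambda_i|\le\eps(\lambda_i+\lambda_n)\le2\eps\lambda_i$ for $i\le n$. Ky Fan's principle gives $\sum_{i>n}\beta_i\le\tau_\mu(n)$. The function $v(x)=xg_\alpha(x)^2$ satisfies $|xv'(x)|\le3v(x)$ and $v(x)\le x/\alpha^2$. Hence
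\[
|V_\mu(\alpha)-V(\alpha)|\lesssim\eps V(\alpha)+\alpha^{-2}\Big(\tau_\mu(n)+\sum_{i>n}\lambda_i\Big)=o(R/\sigma^2).
\]
For $\phi\in\cB$ we have $\|(\cL+\alpha)^{-1/2}\phi\|^2\le\cN(\alpha)\lesssim N$ and $\|r_\alpha(\cL)\phi\|^2\lesssim R$. By Lemma \ref{lem:bias}, the two bias vectors differ by $O(\eps\sqrt{\sigma N})$. This is $o(\sqrt R)$ under the additional condition.
\end{proof}

The next lemma builds the meshes. Its proof combines the barrier potential of Batson, Spielman and Srivastava \cite{BSS} with the partial coloring method of Reis and Rothvoss \cite{RR} and of Lau, Wang and Zhou \cite{LWZ}, who also allow linear constraints. Friedland \cite{Friedland} gives a variational approach to constrained sparsification. Bounds in terms of an effective dimension appear in \cite{CNW,CDKU}, and a related compression of positive quadrature rules in \cite{NSU}. We include a proof because the constant $\kappa_q$ requires a dimension-free form in which each constraint costs asymptotically one node.

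\begin{lemma}\label{lem:sparse}
Let $F:[0,1]\to L^2_\rho$ and $f_1,\dots,f_d:[0,1]\to\R$ be continuous. Suppose that $\Sigma=\int_0^1F\otimes F\,dt$ satisfies $0<\|\Sigma\|\le1$ and $\tr\Sigma\le D$, where $D\ge1$. Let $m>d+2$ be an integer with
\[
\delta:=\frac{\sqrt{Dm}}{m-d-2}\le\frac1{300}.
\]
Then some mesh $\mu$ with at most $m$ nodes satisfies $\int f_l\,d\mu=\int_0^1f_l\,dt$ for all $l$, and $\|\int F\otimes F\,d\mu-\Sigma\|\le300\,\delta$.
\end{lemma}

\begin{proof}
Call a mesh \emph{exact} if it integrates the $d+2$ functions $1,\|F\|^2,f_1,\dots,f_d$ exactly. Divide $[0,1]$ into intervals on which $F\otimes F$ varies by at most $\delta$ in norm, and apply Carath\'eodory's theorem on each. This gives an exact mesh with $\|\int F\otimes F\,d\mu-\Sigma\|\le\delta$. We remove nodes in rounds.

\emph{One round.} Take an exact mesh with $M>m$ nodes. Put $v_j=\sqrt{w_j}F(t_j)$ and $B=\sum_jv_j\otimes v_j$, so that $\tr B\le D$. Assume that $\|B\|\le2$. We work in the span of the $v_j$, where $B$ is positive definite. Let $p=M-d-2\ge300$ and $u_0=9\sqrt{DM}/p$. For $x\in\R^M$ define
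\[
X(x)=\sum_jx_jv_j\otimes v_j,\qquad u(x)=u_0(1+|x|^2/M).
\]
When $\|X(x)\|<u(x)$, define also
\[
G_\pm=(u(x)\mp X(x))^{-1},\qquad\Phi(x)=\tr(BG_+)+\tr(BG_-).
\]
Let $\mathcal K$ consist of the $x\in[-1,1]^M$ for which the weights $(1+x_j)w_j$ are exact, $\|X(x)\|<u(x)$ and $\Phi(x)\le2D/u_0$. This set is symmetric and contains $0$. It is compact because $\Phi\to\infty$ as $u-\|X\|\to0$. Choose $x\in\mathcal K$ with maximal $|x|$. We claim that at least $p/4$ of its coordinates are $\pm1$.

Suppose not. At this point $x$, put $\Psi=\sum_\pm\tr(BG_\pm^2)>0$ and
\[
a_j=\sum_\pm\ip{G_\pm v_j,v_j},\qquad b_j=\sum_\pm\|B^{1/2}G_\pm v_j\|^2.
\]
Then $\sum_ja_j=\Phi(x)\le2D/u_0$ and $\sum_jb_j\le2\Psi$. The nonnegative quadratic form
\[
\mathcal Q(y)=\sum_\pm\|G_\pm^{1/2}X(y)G_\pm B^{1/2}\|_{HS}^2
\]
has $j$-th diagonal entry at most $a_jb_j$. Discard the coordinates with $|x_j|=1$, and the at most $p/4$ coordinates with $a_j>8D/(u_0p)$. On the remaining coordinates $\mathcal Q$ has trace at most $16D\Psi/(u_0p)$. The vectors supported there that preserve exactness and are orthogonal to $x$ and $\nabla\Phi(x)$ form a space of dimension at least $p/2-2\ge p/4$. It therefore contains a unit vector $y$ with
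\[
\mathcal Q(y)\le\frac{64D\Psi}{u_0p^2}<\frac{u_0\Psi}M.
\]
Since $u(x+ty)=u(x)+t^2u_0/M$, expanding the resolvents gives
\[
\Phi(x+ty)=\Phi(x)+t^2\big(\mathcal Q(y)-u_0\Psi/M\big)+O(t^3).
\]
So for small $t\ne0$ we have $x+ty\in\mathcal K$ and $|x+ty|>|x|$. This contradiction proves the claim.

After replacing $x$ by $-x$ if necessary, at least $p/8$ of the weights $(1+x_j)w_j$ vanish. The new mesh is exact, and $B$ changes by at most $2u_0=18\sqrt{DM}/p$ in norm.

\emph{Iteration.} Repeat while $M>m$, and let $p_0=m-d-2$. Each round multiplies $p$ by at most $7/8$. Each round starts with $p>p_0$, and hence with $M/p\le m/p_0$. The total change of $B$ is thus at most
\[
18\sqrt{Dm/p_0}\ p_0^{-1/2}\sum_{k\ge0}(7/8)^{k/2}\le288\,\delta.
\]
By induction, $\|B\|\le1+289\delta\le2$ in every round, as we assumed.
\end{proof}

\begin{lemma}\label{lem:riemann}
For a regular kernel, Riemann meshes satisfy \eqref{eq:H} if $hN\to0$ in the power case, and if $hN^2\to0$ in the exponential case. In the latter case, $\eps_\mu(\lambda_n)\lesssim hN^2$.
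\end{lemma}

\begin{proof}
Let $f=L_K\phi$, and let $f_h=f(t_j)$ on $(t_{j-1},t_j]$. With $\|\cdot\|_2$ the norm of $L^2(0,1)$, we have $\ip{\cL\phi,\phi}=\|f\|_2^2$ and $\ip{\cL_\mu\phi,\phi}=\|f_h\|_2^2$. Put $[\phi]^2=\|f\|_2^2+\lambda_n\|\phi\|^2$. If $\|f-f_h\|_2\le\delta[\phi]$ for all $\phi$, then $\eps_\mu(\lambda_n)\le2\delta+\delta^2$. Also, $\tau_\mu(n)$ is at most the supremum of $\|f\|_\infty^2$ over unit vectors $\phi$ with $P_n\phi=0$. These vectors satisfy $\|f\|_2^2\le\lambda_n$.

\emph{Power case.} Take $n=\lceil\sqrt{N/h}\,\rceil$, so that $n/N\to\infty$ and $hn\to0$. Let $p=\min(1,\theta/2)>1/2$. On each cell $I$, Morrey's inequality gives $\sup_I|f-f_h|^2\lesssim|I|^{2p-1}|f|^2_{H^p(I)}$. Summing over the cells and interpolating, we get
\[
\|f-f_h\|_2\lesssim h^p\|f\|_{H^p}\lesssim h^p\|f\|_2^{1-2p/\theta}\|f\|_{H^{\theta/2}}^{2p/\theta}\lesssim(hn)^p[\phi].
\]
Agmon's inequality $\|f\|_\infty\lesssim\|f\|_2^{1-1/\theta}\|f\|_{H^{\theta/2}}^{1/\theta}$ gives $\tau_\mu(n)\lesssim R(\lambda_n)=o(R)$.

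\emph{Exponential case.} Take $n=\lceil2N\rceil$, so that $\lambda_n\asymp\sigma^2$. The Chebyshev coefficients of $f$ decay geometrically, uniformly for $\|\phi\|\le1$. Hence there is a polynomial $\pi$ of degree $O(N)$ with $\|f-\pi\|_{C^1}\le\sqrt{\lambda_n}\|\phi\|$. The $L^2$ Markov inequality $\|\pi'\|_2\lesssim(\deg\pi)^2\|\pi\|_2$ yields $\|f'\|_2\lesssim N^2[\phi]$. Now $\|f-f_h\|_2\le h\|f'\|_2$ gives $\eps_\mu(\lambda_n)\lesssim hN^2$, and $\|f\|_\infty\le\|f\|_2+\|f'\|_2$ gives $\tau_\mu(n)\lesssim N^4\sigma^2=o(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Parts (a) and (b) it suffices to obtain coefficients of $m_*$ that tend to the stated ones as $\eta\to0$. We may therefore assume $\eta<1/4$.

\textbf{Part (a).} Let $n_0$ and $n$ be the largest indices with
\[
\lambda_{n_0}\ge\sigma N^{(1+\eta)/(2q+1)},\qquad\lambda_n\ge\sigma N^{-1-\eta}.
\]
Then $n\sim N$ and $n-n_0\sim(1+\eta)\kappa_q\theta^{-1}\log N$. We apply Lemma \ref{lem:sparse} to $F(t)=(\cL+\lambda_n)^{-1/2}k_t$, with $D=\cN(\lambda_n)\asymp N$, and to the functions
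\[
\|P_n^\perp k_t\|^2\qquad\text{and}\qquad\ip{k_t,\psi_i}\ip{k_t,\psi_j},\quad n_0<i\le n,\ j\le n.
\]
Their number is $d\sim(1+\eta)\kappa_qm_*$. For $m=\lfloor(1+2\eta)\kappa_qm_*\rfloor$ we have $\delta\lesssim(\log N)^{-1/2}$. The resulting mesh satisfies
\begin{equation}\label{eq:exact}
\ip{\cL_\mu\psi_i,\psi_j}=\lambda_i\delta_{ij}\qquad(n_0<i\le n,\ j\le n),
\end{equation}
as well as $\eps_\mu(\lambda_n)\to0$ and $\tau:=\tau_\mu(n)=\sum_{i>n}\lambda_i\lesssim\sigma N^{-1-\eta}$. Thus \eqref{eq:H} holds, and Lemma \ref{lem:var} controls the variance. It remains to show that $\|(r_\alpha(\cL_\mu)-r_\alpha(\cL))\phi\|^2=o(\sigma)$, uniformly for $\phi\in\cB$ and $\alpha\in[\sigma/\Lambda,\Lambda\sigma]$.

We first replace $\cL_\mu$ by $\cL'=P_n\cL_\mu P_n$. Since $\|\cL_\mu^{1/2}P_n^\perp\|\le\sqrt\tau$, every $v$ satisfies
\[
|\ip{(\cL'-\cL_\mu)v,v}|\le2\sqrt\tau\|v\|\,\|\cL_\mu^{1/2}v\|+\tau\|v\|^2\le\big(\sqrt{\tau/\alpha}+\tau/\alpha\big)\ip{(\cL_\mu+\alpha)v,v}.
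\]
Also $\|(\cL_\mu+\alpha)^{-1/2}\phi\|^2\le2\cN(\alpha)\lesssim N$, because $\eps_\mu(\alpha)\le1/2$. Lemma \ref{lem:bias} with $A=\cL'$ and $B=\cL_\mu$ gives
\[
\|(r_\alpha(\cL')-r_\alpha(\cL_\mu))\phi\|^2\lesssim\tau N\lesssim\sigma N^{-\eta}.
\]

We next compare $\cL'$ with $\cL$. By \eqref{eq:exact}, both commute with $P_{n_0}$ and $P_n$, and they coincide on the range of $P_n-P_{n_0}$. On the range of $P_n^\perp$, each bias vector has squared norm at most $\|P_n^\perp\phi\|^2\le\tau$. Let $A$ be the restriction of either operator to the range of $P_{n_0}$. There $A\ge\cL/2\ge\lambda_{n_0}/2$ once $\eps_\mu(\lambda_n)\le1/4$. Hence
\[
\|r_\alpha(A)P_{n_0}\phi\|^2\le\sup_{x\ge\lambda_{n_0}/2}xr_\alpha(x)^2\ \ip{A^{-1}P_{n_0}\phi,P_{n_0}\phi}
\lesssim\frac{\alpha^{2q+2}}{\lambda_{n_0}^{2q+1}}\,n_0\lesssim\sigma N^{-\eta}.
\]
This proves Part (a). The same estimates show that the meshes built for $q=0$ are faithful for both regularizers.

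\textbf{Part (b).} Put $\omega=(1-\eta)/(2q+1)$ for the first assertion and $\omega=-\eta$ for the assertion about the oracle.

\emph{Step 1: the kernel.} Let $\lambda_i=e^{-\theta i}$. Choose nonoverlapping intervals $I_\ell\subset[0,1/2]$ of length $2^{-\ell-1}$, $\ell\ge1$. Choose large integers $N_\ell$ with $N_{\ell+1}>2N_\ell/\eta$ and $\log N_\ell\ge1/|I_\ell|$. For each $\ell$ write $N=N_\ell$ and $\sigma=e^{-\theta N}$, and define
\[
\cA=\{a\in\mathbb N:\ \eta N<a\le(1-\eta)N\},\qquad J=\{i:\ \sigma N^{\eta-1}\le\lambda_i\le\sigma N^\omega\}.
\]
These index sets, over all $\ell$, are pairwise disjoint. Put
\[
n=|\cA|\sim(1-2\eta)N,\qquad b=|J|+1\sim(1-\eta+\omega)\theta^{-1}\log N.
\]
Divide $I_\ell$ into $nb$ equal cells, labeled by a row $a\in\cA$ and a column $j\le b$. Let $\chi_{aj}$ be the hat function on the cell $(a,j)$ with unit $L^2$ norm, so that $\chi_{aj}^2\le3nb\log N$. Let $(v_i)_{i\in J}$ be an orthonormal basis of the vectors in $\R^b$ with zero sum. Set
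\[
u_a=b^{-1/2}\sum_j\chi_{aj}\quad(a\in\cA),\qquad
u_i=n^{-1/2}\sum_{a,j}v_i(j)\chi_{aj}\quad(i\in J).
\]
For each index $i$ not yet used, let $u_i$ be a normalized hat function on its own subinterval of $[1/2,1]$ of length $1/(4i^2)$. The $u_i$ are continuous and orthonormal, and $\|u_i\|_\infty\lesssim i$.

Let $\cS=[0,1]$ with Lebesgue measure, and let $(\varphi_i)$ be the cosine basis, with $\varphi_1=1$. The function $K_0(t,s)=\sum_i\sqrt{\lambda_i}u_i(t)\varphi_i(s)$ is continuous, and $\int_0^1|K_0(t,s)|\,dt>0$ for every $s$. Let $\zeta(s)$ be this integral, normalized so that $\int_0^1\zeta^2ds=1$. We take $K(t,s)=K_0(t,s)\zeta(s)$. Then $\varrho=\zeta^2$, the functions $\psi_i=\varphi_i/\zeta$ are orthonormal in $L^2_\rho$, and $k_t=\sum_i\sqrt{\lambda_i}u_i(t)\psi_i$. Thus $\cL$ has the eigenpairs $(\lambda_i,\psi_i)$.

\emph{Step 2: reduction to one block.} Let $\ell$ be large, and let $\mu$ have at most $(1-\eta)nb$ nodes. As $\eta\to0$, the limiting ratio of this number to $m_*$ tends to $\kappa_q$ for the first choice of $\omega$ and to $1$ for the second.

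Since $\ip{\cL_\mu\psi_i,\psi_j}=\sqrt{\lambda_i\lambda_j}\int u_iu_j\,d\mu$, the space $X=\operatorname{span}\{\psi_i:i\in\cA\cup J\}$ is invariant under $\cL_\mu$. Put $\Gamma=3b\log N$ and $\beta=2\Gamma\sigma N^\omega$. Let $Q$ project onto the span of the eigenvectors of $\cL_\mu|_X$ with eigenvalues at most $\beta$. Write $r=r_\sigma(\cL_\mu)$, which commutes with $Q$. We claim that
\begin{equation}\label{eq:claim}
E^2\ge\sigma N^{\eta/2},\qquad\text{where }E:=\max_{\phi\in\cB}\|Qr\phi\|.
\end{equation}

Suppose that \eqref{eq:claim} fails. If $x$ is a unit vector in $\operatorname{span}\{\psi_a:a\in\cA\}$, then $(\sigma e^{\theta\eta N})^{1/2}x\in\cB$. Since $r_\sigma(\beta)\ge N^{-2}$, it follows that $\|Qx\|^2\le N^5e^{-\theta\eta N}\le1/2$. So the range of $Q$ meets this span only at $0$, and we obtain
\begin{equation}\label{eq:rank}
\operatorname{rank}Q<b,\qquad A_a:=\ip{\cL_\mu\psi_a,\psi_a}\ge\beta\|(I-Q)\psi_a\|^2\ge\beta/2\quad(a\in\cA).
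\end{equation}

\emph{Step 3: an empty cell creates a coupling.} Let $W_{aj}=\int\chi_{aj}^2\,d\mu$, so that $A_a=\lambda_ab^{-1}\sum_jW_{aj}>0$. Let $\pi_a\in\R^b$ be the probability vector proportional to $(W_{aj})_j$, and put $\gamma_{ai}=\pi_a\cdot v_i$ for $i\in J$. The definition of the $u_i$ gives
\begin{equation}\label{eq:coupling}
\cL_\mu\psi_a=A_a\Big(\psi_a+\sqrt{\frac b{n\lambda_a}}\,z_a\Big),\qquad z_a:=\sum_{i\in J}\sqrt{\lambda_i}\,\gamma_{ai}\psi_i.
\end{equation}
Each node contributes to at most one $W_{aj}$. Hence at least $\eta n$ rows have a zero entry. For these rows,
\begin{equation}\label{eq:gamma}
|\gamma_a|^2=|\pi_a|^2-\frac1b\ge\frac1{b-1}-\frac1b\ge b^{-2}.
\end{equation}
Let $f$ be an eigenvector in the range of $Q$, with eigenvalue $\beta'$. By \eqref{eq:rank}, $|\beta'-A_a|\le A_a$. Pairing \eqref{eq:coupling} with $f$ therefore gives $\sqrt{\lambda_a}\,|\ip{f,\psi_a}|\ge n^{-1/2}|\ip{f,z_a}|$. We multiply by $r_\sigma(\beta')$, square, and sum over an orthonormal eigenbasis. The vectors $x_a:=\sqrt{\lambda_a}\,Qr\psi_a$ then satisfy
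\begin{equation}\label{eq:xa}
\|x_a\|\ge n^{-1/2}\|Qrz_a\|.
\end{equation}

\emph{Step 4: the filter does not remove the coupling.} Put $\tilde z_a=\sum_{i\in J}\lambda_i^{-1/2}\gamma_{ai}\psi_i$, so that $\ip{z_a,\tilde z_a}=|\gamma_a|^2$. We have $\sum_{i\in J}u_i(t)^2\le\Gamma$ for all $t$, and $\mu$ has mass one. By the Cauchy--Schwarz inequality,
\[
\|\cL_\mu^{1/2}z_a\|\le\sqrt\Gamma\,\sigma N^\omega|\gamma_a|,\qquad\|\cL_\mu^{1/2}\tilde z_a\|\le\sqrt\Gamma\,|\gamma_a|.
\]
For $x\in X$ we have $\|(I-Q)x\|\le\beta^{-1/2}\|\cL_\mu^{1/2}x\|$. Thus $|\ip{(I-Q)z_a,\tilde z_a}|\le|\gamma_a|^2/2$, and
\[
|\gamma_a|^2/2\le\ip{Qz_a,\tilde z_a}\le\|Qrz_a\|\,\|Qr^{-1}\tilde z_a\|.
\]
Since $r^{-1}=I+(\cL_\mu/\sigma)^{q+1}$ and $\omega(2q+1)\le1-\eta$,
\[
\|Qr^{-1}\tilde z_a\|\le\|\tilde z_a\|+\sigma^{-q-1}\beta^{q+1/2}\|\cL_\mu^{1/2}\tilde z_a\|\le4\Gamma^2\sigma^{-1/2}N^{(1-\eta)/2}|\gamma_a|.
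\]
Combining these bounds with \eqref{eq:gamma} and \eqref{eq:xa}, we find
\[
\sum_{a\in\cA}\|x_a\|\ge\frac{\eta\sqrt{n\sigma}\,N^{(\eta-1)/2}}{8b\,\Gamma^2}.
\]
Because $\operatorname{rank}Q<b$, some vector $f$ of an orthonormal basis of its range has $\sum_a|\ip{x_a,f}|\ge b^{-1}\sum_a\|x_a\|$. Take $\phi=\sum_a\pm\sqrt{\lambda_a}\psi_a\in\cB$ with the signs of $\ip{x_a,f}$. Then $E\ge\ip{Qr\phi,f}\ge b^{-1}\sum_a\|x_a\|$, so $E^2\gtrsim\sigma N^\eta(\log N)^{-12}$. For large $\ell$ this contradicts our supposition, and \eqref{eq:claim} is proved.

\emph{Step 5: conclusion.} The maximum in \eqref{eq:claim} is that of a continuous convex function on a compact convex set. It is attained at an extreme point $\phi_\sigma$ of $\cB$, which has $c_i^2=\lambda_i$ for all $i$. For $\alpha\ge\sigma/\Lambda$ we have $r_\alpha\ge\Lambda^{-2}r_\sigma$. Hence $e_\mu(\alpha;\phi_\sigma)\ge\Lambda^{-4}\sigma N^{\eta/2}$, which proves the first assertion.

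Now let $\omega=-\eta$, and let $\alpha>0$ be arbitrary. If $\cL_\mu$ has an eigenvalue in $[\alpha,\beta]$, the variance is at least $\sigma^2/(4\beta)=\sigma N^\eta/(8\Gamma)$. Otherwise $r_\alpha(\cL_\mu)\ge1/2$ on the range of $Q$, and the bias term is at least $\|Q\phi_\sigma\|^2/4\ge E^2/4$. Therefore $e^*_\mu(\phi_\sigma)/\sigma\to\infty$.

\textbf{Part (c).} Take $n=\lceil\sqrt{mN}\,\rceil$, so that $n/N\to\infty$ and $n/m\to0$. Apply Lemma \ref{lem:sparse} to $F(t)=(\cL+\lambda_n)^{-1/2}k_t$ and the single function $\|P_n^\perp k_t\|^2$. Since $\cN(\lambda_n)\asymp n$, we get $\eps_\mu(\lambda_n)\lesssim\sqrt{n/m}\to0$ and $\tau_\mu(n)=\sum_{i>n}\lambda_i=o(R)$. By Lemma \ref{lem:var}, the family is faithful.

\textbf{Part (d).} Suppose that $m\le n:=\lceil CN\rceil$ along a sequence $\sigma\to0$. Consider the polytope of all $z=\sum_{n<i\le3n}z_i\psi_i$ with $|z_i|\le\sqrt{\lambda_i}/2$ and $\ip{k_{t_j},z}=0$ at every node. At a vertex $z$, at least $2n-m\ge n$ of the coordinate bounds are attained. Thus $\|z\|^2\ge n\lambda_{3n}/4\gtrsim R$.

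Let $\phi_0=\frac12\sum_i\sqrt{\lambda_i}\psi_i$, so that $\phi_0\pm z\in\cB$. Since $r_\alpha(\cL_\mu)z=z$, for every $\alpha$ we have $e_\mu(\alpha;\phi_0\pm z)=e_\mu(\alpha;\phi_0)\pm2\ip{\phi_0,z}+\|z\|^2$. Consequently,
\[
e^*_\mu(\phi_0+z)+e^*_\mu(\phi_0-z)-2e^*_\mu(\phi_0)=2\|z\|^2.
\]
By \eqref{eq:window}, $e(\cdot\,;\phi_0)$ has a minimizer $\alpha_0\lesssim\sigma\asymp\lambda_{3n}$. So $r_{\alpha_0}(\lambda_{3n})^2\le1-c$ for some fixed $c>0$. Using $\alpha_0$ for $\phi_0\pm z$ as well, we get
\[
e^*(\phi_0+z)+e^*(\phi_0-z)-2e^*(\phi_0)\le2\|r_{\alpha_0}(\cL)z\|^2\le2(1-c)\|z\|^2.
\]
Hence $|e^*_\mu-e^*|\ge c\|z\|^2/2\gtrsim R$ at one of the three points. This contradicts \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:riemann}]
Lemma \ref{lem:riemann} gives \eqref{eq:H}. In the exponential case it also gives $\eps_\mu(\lambda_n)^2N\lesssim h^2N^5\to0$. So Lemma \ref{lem:var} applies in both cases. Necessity follows from Theorem \ref{thm:main}(d) with $m=1/h$.
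\end{proof}

\section{Algorithm: regularization with a quadrature correction}\label{sec:alg}

The factor $\log N$ in Theorem \ref{thm:main} comes from the quadrature error in the well-resolved modes. These modes can be fitted first and then integrated exactly. This is the classical idea of a control variate, and the fit is the least squares method used in sampling recovery \cite{KU}.

In this section $q\ge0$ is any real number, which covers the fractional norms of \cite{LangLu}. The bounds on $g_\alpha$ and the estimates \eqref{eq:orders} remain valid. Let $P$ project onto $\operatorname{span}\{\psi_i:\lambda_i\ge\alpha\}$. The estimator has two steps.
\begin{enumerate}
\item Compute the least squares fit $\phi_{ls}=(P\cL_\mu P)^\dagger\phi^y$ in the range of $P$.
\item Return $\tilde\phi_\alpha=g_\alpha(\cL)\big[\phi^y+(\cL-\cL_\mu)\phi_{ls}\big]$.
\end{enumerate}
For continuum data the correction vanishes, and $\tilde\phi_\alpha$ is the estimator of \cite{LuOu,LangLu}. We write $\tilde e_\mu(\alpha;\phi)=\E\|\tilde\phi_\alpha-\phi\|^2$.

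\begin{theorem}[All spectra and all true solutions]\label{thm:corrected}
Let $q\ge0$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ with the following property. Let $K$ be any kernel, let $\alpha>0$, and put $D=\max(1,\cN(\alpha))$. For every integer $m\ge CD$, some mesh with at most $m$ nodes satisfies
\[
\Big|\frac{\tilde e_\mu(\alpha;\phi)}{e(\alpha;\phi)}-1\Big|\le C\sqrt{\frac Dm}\qquad\text{for all }\phi\in L^2_\rho\text{ and all }\sigma>0.
\]
\item[(b)] Let $K$ be regular and let $\alpha\to0$. Along any Riemann meshes with $hN(\alpha)\to0$ in the power case, or $hN(\alpha)^2\to0$ in the exponential case, the same ratio tends to $1$ uniformly in $\phi$ and $\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g=g_\alpha(\cL)$, $r=r_\alpha(\cL)$, $V=V(\alpha)$, $S=\cL+\alpha$, $\Delta=\cL_\mu-\cL$ and $M=(P\cL_\mu P)^\dagger$. We first show that the ratio is $1+O(\delta)$, with an absolute constant, whenever $\delta\le1/4$ and
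\begin{equation}\label{eq:three}
\eps_\mu(\alpha)\le\delta,\qquad|\tr(g^2\Delta)|\le\delta V,\qquad\|g\Delta PS^{-1/2}\|_{HS}^2\le\delta^2V.
\end{equation}
We have $P\cL_\mu P\ge(\frac12-\delta)PSP$. Thus $M\le4PS^{-1}$ and $I-M\cL_\mu=(I-M\Delta)P^\perp$, where $P^\perp=I-P$. It follows that
\[
\tilde\phi_\alpha-\phi=-r\phi+g\Delta(I-M\Delta)P^\perp\phi+g\phi^\sigma-g\Delta M\phi^\sigma.
\]
On the range of $P^\perp$ we have $S\le2\alpha$ and $r\ge1/2$. Since $\|gS^{1/2}\|\le2/\sqrt\alpha$, the second term has norm at most
\[
\frac2{\sqrt\alpha}\,\delta(1+4\delta)\,\|S^{1/2}P^\perp\phi\|\le12\,\delta\,\|r\phi\|.
\]
The third term has second moment $\sigma^2\tr(g^2\cL_\mu)=\sigma^2V(1+O(\delta))$. Because $M\cL_\mu M=M$, the fourth has second moment $\sigma^2\tr(g\Delta M\Delta g)\le4\delta^2\sigma^2V$. By the triangle inequality, the bias and variance terms are each within a factor $1+O(\delta)$ of their continuum values.

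\textbf{Part (a).} Let $U=u(\cL)$, where $u$ is the bounded positive function with
\[
u(x)^2=\max\Big\{\frac1{x+\alpha},\ \min\Big(\frac1x,\frac{Dg_\alpha(x)^2}V\Big)\Big\}.
\]
Then $\|U\cL U\|\le1$ and $\tr(U\cL U)\le2D$. Apply Lemma \ref{lem:sparse} to $F(t)=Uk_t$ and the function $\|gk_t\|^2$. The resulting mesh has $\tr(g^2\Delta)=0$ and $\delta_1:=\|U\Delta U\|\lesssim\sqrt{D/m}$. Since $U^2\ge S^{-1}$, we have $\eps_\mu(\alpha)\le\delta_1$. For the same reason, $Y=U\Delta PS^{-1/2}$ has norm at most $\delta_1$. Its rank is at most $\operatorname{rank}P\le2D$.

Let $\Pi$ be the spectral projection of $\cL$ on $\{x:Dxg_\alpha(x)^2\ge V\}$. On this set $u^2=1/x$, and off it $g_\alpha^2\le(V/D)u^2$. Therefore
\[
\|g\Delta PS^{-1/2}\|_{HS}^2=\|gU^{-1}Y\|_{HS}^2\le\tr(\Pi g^2\cL)\,\|Y\|^2+\frac VD\|Y\|_{HS}^2\le3\delta_1^2V.
\]
So \eqref{eq:three} holds with $\delta=\sqrt3\,\delta_1$.

\textbf{Part (b).} Lemma \ref{lem:riemann}, with $\alpha$ in place of $\sigma$, gives an index $n$ with $\lambda_n=o(\alpha)$, $\eps:=\eps_\mu(\lambda_n)\to0$ and
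\[
\tau:=\tau_\mu(n)+\sum_{i>n}\lambda_i=o(\alpha^2V).
\]
For small $\alpha$ we have $P_n^\perp\Delta P=P_n^\perp\cL_\mu P$ and $\|\cL_\mu^{1/2}S^{-1/2}\|^2\le2$. Also $\|P_ng(\cL+\lambda_n)^{1/2}\|_{HS}^2\le2V$. Splitting $g=P_ng+P_n^\perp g$, we obtain
\[
|\tr(g^2\Delta)|\le2\eps V+\tau/\alpha^2,\qquad\|g\Delta PS^{-1/2}\|_{HS}^2\le2\eps^2V+2\tau/\alpha^2.
\]
Hence \eqref{eq:three} holds with $\delta\to0$.
\end{proof}

\begin{remark}[Number of nodes]
Take $\alpha$ to be the continuum optimum. By Part {\rm(a)}, the corrected estimator attains the limits in \eqref{eq:limits} whenever $m/N\to\infty$, for both types of spectrum. No estimator attains even the rate $R$ on $\cB$ with $o(N)$ nodes. Indeed, suppose that $z\in\cB$ and $L_Kz$ vanishes at the nodes. Then $z$ and $-z$ give the same data, so the MSE is at least $\|z\|^2$ at one of them. Such a $z$ exists in the range of $P_{m+1}$ with $\|z\|^2=\lambda_{m+1}$, which settles the exponential case. In the power case, the polytope in the proof of Theorem {\rm\ref{thm:main}(d)}, with $n=m$, gives $\|z\|^2\gtrsim m^{1-\theta}$.
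\end{remark}

\section{Discussions and limitations}\label{sec:limits}

\paragraph{Comparison of the two norms.}
The continuum analysis separates the two regularizers by the constant in the error. Theorem \ref{thm:main} also separates them by the number of observations. This second comparison is a worst case over kernels and over $\cB$, and a particular kernel may need fewer nodes. The constants $4/3$ and $2$ concern hyper-parameters of the order that is optimal in the continuum. If only the oracle errors in \eqref{eq:oracle} must match, our results give the exact order $m_*$ and place the constant between $1$ and $\kappa_q$. Since $\log N$ grows slowly, these constants become visible only at very small noise levels.

\paragraph{Practical computation.}
We fix the exploration measure by the kernel. Recomputing it on each mesh, or discretizing $\cS$, introduces further errors that we have not analyzed. The designed meshes use unequal weights, and both their construction and the corrected estimator require the continuum operator $\cL$. As in \cite[Theorem 3.1]{LuOu}, the hyper-parameter is deterministic, so the results do not cover the L-curve.

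\section{Conclusion and future work}\label{sec:conclusion}

The sharp small noise limits of the adaptive RKHS and $L^2$ regularizers hold with finitely many observations of a continuous kernel. For power spectra, the number of nodes must outgrow the number $N$ of resolved modes, and this suffices. For exponential spectra, the worst-case threshold is $\frac43\theta^{-1}N\log N$ for the RKHS norm and $2\theta^{-1}N\log N$ for the $L^2$ norm. A quadrature correction removes the logarithm and reproduces the continuum error for every true solution.

Two questions remain open. One is the exact constant for the oracle threshold with exponential spectra. The other is the optimal mesh width for analytic kernels, for which Theorem \ref{thm:riemann} gives only a sufficient condition.

\end{document}
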